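# A Globally Convergent Rank Estimator for Failure-Time Data with Time-Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With time-independent covariates, the accelerated failure time model is easy to fit, because Gehan's rank equation is monotone. With time-dependent covariates, the available estimators require either a good starting value or the global optimum of a nonconvex criterion. We show that the log-rank, Gehan and other standard rank equations can have false roots in a correctly specified model. We then construct a weight, essentially the reciprocal of the pooled cumulative hazard, for which the limiting rank function points towards the true parameter from everywhere in the parameter set. The resulting estimator starts anywhere, makes one pass through the data, and has mean squared error of the optimal order $p/n$ with $p$ covariates. The baseline hazard is unknown, the covariates may be internal, and no instruments are needed. One further step attains the semiparametric information bound. In contrast, estimation is NP-hard if the baseline hazard vanishes near the origin, or if the model is assumed at one quantile only.

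**Keywords:** accelerated failure time; time-dependent covariates; rank estimation; quantile regression; computational complexity.

## 1. Introduction

In an accelerated failure time model, covariates change the speed at which a subject uses up a baseline lifetime. Cox and Oakes (1984) and Robins and Tsiatis (1992) let this speed follow a covariate process. Gorfine, Goldberg and Ritov (2017) used the same time transformation to define quantile regression with time-dependent covariates. They noted that their estimating equation need not have a unique solution. Their consistency argument rests on the inverse function theorem, and is therefore local.

This difficulty is inherited from the underlying model. For time-independent covariates it was removed by Fygenson and Ritov (1994), who proved that the Gehan-weighted rank function is monotone, and by Jin et al. (2003), who solved the equation by linear programming. For time-dependent covariates, the rank theory of Robins and Tsiatis (1992) and Lin and Ying (1995) concerns roots near the true value. The efficient estimator of Zeng and Lin (2007) is the global maximizer of a nonconcave smoothed likelihood. Chu, Sit and Ying (2025) give a recursive estimator, with asymptotic theory, for a related quantile model. To our knowledge, no counterpart of the Gehan equation has been found for the Robins–Tsiatis model, nor any estimator with a global guarantee and a running time polynomial in the number of covariates.

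We provide both. Theorem 1 shows which rank weights fail and why a singular weight succeeds. Theorem 2, the main result, gives a bounded weight with a unique limiting root, and a rate-optimal estimator computable in nearly linear time. Theorem 3 gives efficiency. Theorem 4 shows that no such algorithm exists for the single-quantile model unless NP = RP.

The Stanford heart transplant study (Crowley and Hu, 1977) illustrates the mechanism. A wrong coefficient misstates a transplanted patient's current speed of ageing. It also misstates how much baseline lifetime the patient has already used. The first error always pushes a rank statistic in the correct direction, while the second can push either way. But the second error is the accumulation of the first, so it can be paid for by the earlier part of the statistic. Our weight makes this accounting work for every covariate path and for errors of any size in the parameter set.

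The proof uses a storage function in the sense of Willems (1972) and the exponential weighting of Bielecki (1956). It is a nonlinear relative of the positive-real condition of Ljung (1977). Iterating a monotone vector field in place of a nonconvex likelihood is an idea of Kakade et al. (2011) and Juditsky and Nemirovski (2019), among others.

## 2. Model and Estimation

### 2.1 The model

Let $Y$ be the follow-up time and $\Delta$ the failure indicator. Put $N(t)=\Delta I(Y\le t)$ and $R(t)=I(Y\ge t)$. The covariate process $X(t)\in\mathbb R^p$ is predictable, is observed until $Y$, and is set to zero afterwards. Define the clock
$$\psi_\beta(t)=\int_0^t\exp\{\beta^\top X(s)\}\,ds .$$
We observe $n$ independent and identically distributed subjects, for each of whom $N$ has intensity
$$R(t)\,\lambda\{\psi_{\beta^o}(t)\}\exp\{\beta^{o\top}X(t)\}. \tag{1}$$
This formulation allows internal covariates, and censoring that depends on the observed history. The quantile model of Gorfine et al. (2017) assumes instead that, for one $q\in(0,1)$ and some $c>0$, the failure time $T$ satisfies
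$$\Pr\{\psi_{\beta^o}(T)\le c\mid \text{the whole covariate path}\}=q. \tag{2}$$

Except in Theorem 4, the unknown hazard $\lambda$ is positive and twice continuously differentiable on $(0,\infty)$, and $\Lambda(s)=\int_0^s\lambda$ is finite and unbounded. On the logarithmic scale, write
$$H(a)=\Lambda(e^a),\qquad h=H',\qquad \gamma=\log h .$$

Identification requires the following condition.

**(I)** There are no $x\ne0$ and measurable $f$ such that, almost surely, $x^\top X(t)=f\{\psi_{\beta^o}(t)\}$ for almost all $t\le Y$.

If (I) fails, $\beta^o+x$ and a transformed baseline give the same intensity.

### 2.2 The estimation procedure

For a trial value $\beta$, let $N_i^\beta(v)$, $R_i^\beta(v)$ and $X_i^\beta(v)$ be the processes of subject $i$ at time $t=\psi_{i,\beta}^{-1}(v)$. On this scale, let $\hat r_\beta$ be the fraction at risk, $\bar X^\beta$ the mean covariate in the risk set, and $\hat\Lambda_\beta$ the Nelson–Aalen estimator. Given a trimming fraction $r_0\in(0,1)$ and constants $K,\epsilon>0$, define
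$$\varphi(x)=\frac{e^{-Kx}}{x(1+\log^2x)^3},\qquad \varphi_\epsilon(x)=\varphi(x)\min\{1,(x/\epsilon-1)_+\},$$
with $\varphi_\epsilon(0)=0$, and
$$U_n(\beta)=\frac1n\sum_{i=1}^n\int_0^\infty\hat w(v)\{X_i^\beta(v)-\bar X^\beta(v)\}\,dN_i^\beta(v),\qquad \hat w(v)=\{\hat r_\beta(v)-r_0\}_+\,\varphi_\epsilon\{\hat\Lambda_\beta(v-)\}. \tag{3}$$

Let $\mathcal B$ be a compact convex set containing $\beta^o$, and let $\Pi$ be the Euclidean projection onto it. Divide the sample into as many batches as possible, of sizes $n_j=\lceil(1+\epsilon^4)^j\rceil$, $j\ge1$. Let $U^{(j)}$ be (3) computed from batch $j$. From any $\beta_0\in\mathcal B$, set
$$\beta_j=\Pi\{\beta_{j-1}+\epsilon^3U^{(j)}(\beta_{j-1})\}. \tag{4}$$
The estimator $\hat\beta$ is the last iterate.

If each covariate path is a step function with at most $J$ pieces, (3) is evaluated by sorting the transformed change points and updating the risk-set sums. The whole procedure then takes $O[nJ\{p+\log(nJ)\}]$ arithmetic operations and $O(\epsilon^{-4}\log n)$ projections.

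## 3. Global and Asymptotic Properties

Let $s(v)=\psi_{\beta^o}\{\psi_\beta^{-1}(v)\}$. By the time change, $N^\beta$ has intensity $R^\beta\mu$, where $\mu=\lambda(s)s'$. The population versions of the quantities in (3) are
$$r_\beta=ER^\beta,\qquad \bar x_\beta=E(R^\beta X^\beta)/r_\beta,\qquad \lambda_\beta=E(R^\beta\mu)/r_\beta,\qquad \Lambda_\beta(v)=\int_0^v\lambda_\beta ,$$
with $0/0=0$. The limiting rank function with weight $w$ is
$$u(\beta)=\int_0^\infty w\,E\{R^\beta(X^\beta-\bar x_\beta)\mu\}\,dv=\int_0^\infty w\,E\{R^\beta X^\beta(\mu-\lambda_\beta)\}\,dv .$$

The first theorem explains the factor $1/x$ in $\varphi$.

**Theorem 1.**

1. *Let $w=\Lambda_\beta^{\alpha-1}\phi(\Lambda_\beta,r_\beta)$, where $\alpha>0$ and $\phi$ is positive and continuous on $[0,\infty)\times(0,1]$. There is a two-sample model (1), with $p=1$ and a Weibull baseline, in which (I) holds and $u$ has a root other than $\beta^o$.*
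2. *Let $w=1/\Lambda_\beta$. Suppose that $h$ is nondecreasing and log-concave, that $X$ is bounded and vanishes on a fixed interval $[0,t_0]$ with $t_0>0$, and that (I) holds. Then $(\beta-\beta^o)^\top u(\beta)<0$ for every $\beta\in\mathbb R^p$ other than $\beta^o$.*

Part 1 covers the log-rank, Gehan, Peto–Prentice and Fleming–Harrington weights. Part 2 covers all Weibull, lognormal and log-logistic baselines. Thus $-1$ is the critical exponent. The other factors in (3) remove the restrictions of Part 2 and make the weight bounded.

The main theorem uses three conditions.

**(A1)** As $a\to-\infty$, either

- (a) $\gamma'(a)\to k\in(0,\infty)$ and $\gamma''(a)\to0$; or
- (b) $\gamma$ is eventually concave, $\gamma'(a)\to\infty$, and $h/H=o(|\log H|)$.

**(A2)** $|\beta^\top X(t)|\le B$ for all $\beta\in\mathcal B$ and all $t$. Also $E\{x^\top X(t)\}^2\le L^2$ for all $t$ and all unit vectors $x$. In case (b), moreover, $E\exp\{|x^\top X(t)|/L\}\le2$.

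**(A3)** For some $\kappa>0$ and all $\beta\in\mathcal B$, we have $(\beta-\beta^o)^\top\Sigma(\beta)(\beta-\beta^o)\ge\kappa\|\beta-\beta^o\|^2$, where
$$\Sigma(\beta)=\int_0^\infty(r_\beta-r_0)_+\,E\{R^\beta(X^\beta-\bar x_\beta)^{\otimes2}\}\,dv .$$

Condition (A1) concerns only the origin. Case (a) includes the Weibull, gamma and log-logistic laws, and every hazard that is positive and twice continuously differentiable on $[0,\infty)$. Case (b) includes the lognormal law. Condition (A3) says that covariates vary within risk sets. For a fixed design with bounded $X$, it follows from the necessary condition (I) once $r_0$ is small (Lemma 1 in the Appendix). No regularity of the covariate paths is assumed.

**Theorem 2.** *Assume (1) and (A1)–(A3), and take $w=(r_\beta-r_0)_+\varphi_\epsilon(\Lambda_\beta)$. There is a constant $C_0$, depending only on $\lambda,B,L,\kappa$ and $r_0$, such that the following hold whenever $K\ge C_0$ and $\log(1/\epsilon)\ge e^{C_0K}$.*

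1. *For every $\beta\in\mathcal B$,*
$$(\beta-\beta^o)^\top u(\beta)\le-e^{-C_0K}\|\beta-\beta^o\|^2,\qquad \|u(\beta)\|\le C_0\epsilon^{-1}\|\beta-\beta^o\| .$$
2. *For all $n$ and $p$, and every starting value,*
$$E\|\hat\beta-\beta^o\|^2\le C_0\,\epsilon^{-12}\,p/n .$$
3. *The order $p/n$ is optimal. For $n\ge p$, there are models satisfying (A1)–(A3) with absolute constants in which every estimator has maximal risk at least $p/(11n)$.*

Fixed values of $K$ and $\epsilon$ therefore give the minimax order in every dimension. The rule
$$\epsilon=1/\log n,\qquad K=(\log\log\log n)^{1/2} \tag{5}$$
requires no knowledge of $C_0$. It is admissible for all large $n$ and costs a power of $\log n$. All proofs are collected in the Appendix.

## 4. An Efficient One-Step Estimator

Put $g=\gamma'-1$. The gradient of the log intensity is
$$Z_\beta(t)=X(t)+g\{\log\psi_\beta(t)\}\,\nabla_\beta\log\psi_\beta(t).$$
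Let $\zeta_\beta(t)$ be $Z_\beta(t)$ minus its population mean in the risk set at clock value $\psi_\beta(t)$. Let $M$ be the martingale of $N$. The score for $\beta$ is $\int Z_{\beta^o}\,dM$, and the baseline scores are $\int f(\psi_{\beta^o})\,dM$. Projection gives the familiar efficient score $\int\zeta_{\beta^o}\,dM$ and information $\mathcal I=E\int\zeta_{\beta^o}^{\otimes2}\,dN$ (Robins and Tsiatis, 1992; Zeng and Lin, 2007).

We use sample splitting as in Bickel (1982). Set aside two subsamples of size $\lfloor n/\log n\rfloor$. From the first, compute $\hat\beta$ with the rule (5). From the second, with $\tau=n^{-1/8}$, compute
$$\hat D(a)=\hat\Lambda_{\hat\beta}(e^a)-\hat\Lambda_{\hat\beta}(e^{a-\tau}),\qquad \hat g(a)=\tau^{-1}\log\{\hat D(a)/\hat D(a-\tau)\}-1 .$$
Truncate $\hat g$ to $[-\log n,\log n]$, and set it to zero where it is undefined.

For the remaining $n'$ subjects, let $\hat Z_i(v)$ be $Z_{i,\hat\beta}$ on the clock scale, with $\hat g$ in place of $g$. Let $\bar Z$ be its risk-set average. With $W_n=\{v:|\log v|\le(\log n)^{1/3}\}$, set
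$$\hat S=\frac1{n'}\sum_i\int_{W_n}(\hat Z_i-\bar Z)\,dN_i^{\hat\beta},\qquad \hat{\mathcal I}=\frac1{n'}\sum_i\int_{W_n}(\hat Z_i-\bar Z)^{\otimes2}dN_i^{\hat\beta},\qquad \tilde\beta=\hat\beta+\hat{\mathcal I}^{-1}\hat S .$$

**Theorem 3.** *Fix $p$ and a law satisfying (1) and (A1)–(A3). Suppose that $X$ and $\gamma''$ are bounded, that $E[\Delta\, g^2\{\log\psi_{\beta^o}(Y)\}]<\infty$, and that $\mathcal I$ is nonsingular. Then*
$$n^{1/2}(\tilde\beta-\beta^o)=\mathcal I^{-1}n^{-1/2}\sum_{i=1}^n\int\zeta_{i,\beta^o}\,dM_i+o_p(1),$$
*which converges in distribution to $N(0,\mathcal I^{-1})$.*

## 5. Computational Limits

The procedure works because failures carry information at every stage of the clock. We now show that it has no counterpart when early failures are impossible, or when the model says nothing about them.

**Theorem 4.** *Suppose that $\mathrm{NP}\ne\mathrm{RP}$. In each setting below, there is a family of uncensored designs in which $\beta^o$ is identified, and exhaustive search recovers it exactly, with probability at least $2/3$, from a sample of size polynomial in $p$. However, no randomized algorithm with running time polynomial in $p$ achieves $\|\hat\beta-\beta^o\|<p^{-1/2}$ with probability at least $2/3$ throughout the family.*

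1. *Model (1) with the known hazard $\lambda(s)=I(s>5)$. Here (A3) and the first two requirements of (A2) hold with absolute constants.*
2. *The quantile model (2) at any fixed $q$. Here the whole covariate path is observed, and the conditional hazard lies between two positive constants.*

For comparison, Theorem 2 attains this accuracy with $n=O(p^2)$.

## 6. Summary

The Robins–Tsiatis model admits a rank equation with a unique limiting root. A simple iteration finds that root from any starting point, at the optimal statistical rate, and one more step gives an efficient estimator. Restricting the model to a single quantile gains robustness, but loses this computational guarantee.

The constants in Theorem 2 come from a worst-case analysis and are very large. We have not studied practical choices of $K$, $\epsilon$ or the step size. Baselines that vanish at the origin like $e^{-1/s}$ are covered by neither Theorem 2 nor Theorem 4.

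## Appendix

### A basic identity

Fix $\beta$ and put $\delta=\beta-\beta^o$. Processes are functions of $v$ unless the argument is $t$. We drop the superscript $\beta$ and write $r=r_\beta$. With $\xi=\delta^\top X$, we have $s'=e^{-\xi}$. On $\{r>0\}$ define
$$a=\log s,\qquad b=H^{-1}(\Lambda_\beta),\qquad \theta=b-a,\qquad z=b'/a',\qquad y=h(a)/h(b).$$
Thus $b$ is the deterministic log clock of a reference subject whose hazard equals the pooled hazard. Both $a$ and $b$ are increasing and locally bi-Lipschitz, and
$$\mu=h(a)a',\qquad \lambda_\beta=h(b)b',\qquad \xi+b+\log b'=\theta+\log z. \tag{6}$$

Since $E\{R(\mu-\lambda_\beta)\}=0$, we may add the deterministic function $b+\log b'$ to $\xi$ in $\delta^\top u(\beta)$. Hence, for bounded $w$ with compact support in $\{v>0:r(v)>0\}$,
$$-\delta^\top u(\beta)=E\int R\,w\,h(b)\,\ell\,da,\qquad \ell=(\theta+\log z)(z-y). \tag{7}$$
Direct expansion gives
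$$\ell=\theta(1-y)+(\theta+1-y)(z-1)+\mathcal D,\qquad \mathcal D=(z\log z-z+1)+y(z-1-\log z). \tag{8}$$
Here $\mathcal D\ge0$, with equality only at $z=1$.

For $\eta\ge0$, define the storage function
$$V(a,\theta)=\int_0^\theta e^{\eta x}\Big\{x+1-\frac{h(a)}{h(a+x)}\Big\}dx,$$
for which
$$\partial_aV=\int_0^\theta e^{\eta x}\frac{h(a)}{h(a+x)}\{\gamma'(a+x)-\gamma'(a)\}\,dx .$$
Because $(z-1)\,da=d\theta$, identity (8) becomes, along each subject's path,
$$e^{\eta b}\ell\,da=d(e^{\eta a}V)+e^{\eta a}\{e^{\eta\theta}\theta(1-y)-\eta V-\partial_aV\}\,da+e^{\eta b}\mathcal D\,da. \tag{9}$$

We also record a consequence of (I). If $\xi=f(v)$ on the risk set, then $s=\int_0^ve^{-f}$ is an invertible deterministic function of $v$. So $\xi$ is a function of $s$, and (I) forces $\delta=0$.

### Proof of Theorem 1

*Part 1:* Let $\beta^o=0$ and $\Lambda(s)=(s/3)^k$, and take two equally likely groups. In the first, $X\equiv0$ and censoring occurs at time 3. In the second, $X=1$ on $(0,1]$, $X=-\vartheta$ on $(1,2]$, and censoring occurs at time 2. Here $\vartheta\in[0,1]$. Condition (I) holds.

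Take $\beta=\log2$, and let $v=\psi_\beta(t)$ be the clock of the second group. With $p_1=e^{-\Lambda(v)}/2$ and $p_2=e^{-\Lambda(t)}/2$,
$$u(\beta)=\int_{0<t\le2}w\,\frac{p_1p_2}{p_1+p_2}\,X(t)\,\{d\Lambda(t)-d\Lambda(v)\}.$$
This is continuous in $\vartheta$ and negative at $\vartheta=0$.

At $\vartheta=1$, the two stretches end at $v=2$ and $v=2.5$. Throughout, $v/t\ge1.25$ and $dv/dt\ge1/2$. For large $k$, therefore, $d\Lambda(t)\le d\Lambda(v)/2$. Also $p_1,p_2\in[1/(2e),1/2]$, so $\Lambda_\beta(v)/\Lambda(v)$ lies between two absolute positive constants. For constants $c,C>0$ free of $k$, it follows that
$$3^{k\alpha}u(\beta)\ge c(2.5^{k\alpha}-2^{k\alpha})-C2^{k\alpha}.$$
This is positive for large $k$. Hence $u(\log 2)=0$ for some $\vartheta$.

*Part 2:* Take $\eta=0$. Monotonicity of $h$ gives $V\ge0$ and $\theta(1-y)\ge0$. Concavity of $\gamma$ gives $\partial_aV\le0$. By (9), $\ell\,da\ge dV+\mathcal D\,da$.

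Log-concavity of $h$ also makes $wh(b)=h(b)/H(b)$ nonincreasing. Moreover $\theta=0$ for $v\le t_0$. Apply (7) on compact intervals beginning at $t_0$, integrate by parts, and let the right endpoint increase. The integral defining $u$ converges absolutely, since $X$ and $w$ are bounded for $v\ge t_0$ and $E\int R\mu\le1$. We obtain
$$-\delta^\top u(\beta)\ge E\int R\,\frac{h(b)}{H(b)}\,\mathcal D\,da\ge0 .$$
If the middle term vanishes, then $z=1$, and hence $\theta=0$, almost everywhere on the risk set. By (6), $\xi$ is then a function of $v$, so $\delta=0$. ∎

### Proof of Theorem 2

Constants $c,C>0$ depend only on $\lambda,B,L,\kappa$ and $r_0$. They never depend on $K,\epsilon,\beta,p$ or $n$.

*Part 1:* There are five steps.

**Step 1: Preliminary bounds.** Choose $k_0\in(0,1]$ and $a_0$ such that $\gamma'\ge k_0$ on $(-\infty,a_0]$. In case (b), take $k_0=1$. The function
$$\rho(a)=\frac{h(a)}{H(a)}=\frac{\int_{-\infty}^a\gamma'h}{\int_{-\infty}^ah}$$
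is at least $k_0$ on this half-line, and $(\log\rho)'=\gamma'-\rho$. In both cases of (A1), as $a\to-\infty$,
$$\limsup\gamma''\le0,\qquad \limsup(\gamma'-\rho)\le0,\qquad \rho=o(|\log H|). \tag{10}$$

The quantity $EN(v)=\int_0^vr\lambda_\beta$ is at most 1. It lies between $r(v)\Lambda(e^{-2B}v)$ and $\Lambda(e^{2B}v)$, and also between $r(v)\Lambda_\beta(v)$ and $\Lambda_\beta(v)$. Hence there is a constant $\bar v$ with $r(\bar v)\le r_0/2$. On $\{r>r_0\}$ we also get
$$H(b)\le1/r_0,\qquad r_0H(\log v-2B)\le H(b)\le H(\log v+2B)/r_0 .$$
Now $(\log H)'=\rho$ is bounded away from zero on each left half-line. So there is a constant $D$ such that, on $\{r>r_0\}$,
$$|\theta|\le|b-\log v|+|a-\log v|\le D. \tag{11}$$

Write
$$w=\varphi(\Lambda_\beta)\int_{r_0}^1\frac1\epsilon\int_\epsilon^{2\epsilon}I(\Lambda_\beta>x,\ r>\varrho)\,dx\,d\varrho .$$
By (7), $-\delta^\top u(\beta)$ is the same mixture of the expectations of
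$$\mathcal A=\int_{\{\Lambda_\beta>x,\ r>\varrho,\ R=1\}}\omega(b)\,\ell\,da,\qquad \omega=h\,\varphi(H).$$
When nonempty, the range of integration is an interval that starts at the deterministic point $v_0=\Lambda_\beta^{-1}(x)$. Let $\omega_0$ and $V_0$ be the values of $\omega$ and $V$ at $v_0$. Note that
$$(\log\omega)'=\gamma'-\rho-\frac{6\rho\log H}{1+\log^2H}-Kh. \tag{12}$$

**Step 2: Early times.** Suppose that $a,b\le a_0$ and $|\theta|\le D$. Then $1-y$ has the sign of $\theta$, and $|1-y|/\max(1,y)\ge1-e^{-k_0|\theta|}$. Therefore
$$\theta^2\max(1,y)\le C_1\theta(1-y),\qquad C_1=D/(1-e^{-k_0D}).$$
Fix $\eta=1/(4C_1+4)$, so that $e^{\eta D}\le2$.

By (10) and (12), we can choose $b_1\le a_0-D$, independently of $K$, such that:

- $\gamma''\le\eta$ and $(\log\omega)'\le\eta$ on $(-\infty,b_1+D]$;
- $L^2e^{2B+b_1+D}\le\kappa/2$.

Take $\epsilon$ with $2\epsilon<H(b_1)$. For $b\le b_1$, the formulas for $V$ and $\partial_aV$ give
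$$\theta^2/4\le V\le(C_1+2)\theta(1-y),\qquad \partial_aV\le\eta\theta^2\max(1,y)\le\eta C_1\theta(1-y). \tag{13}$$
Thus $\eta V+\partial_aV\le\theta(1-y)/2$, and (9) yields $e^{\eta b}\ell\,da\ge d(e^{\eta a}V)$.

Since $\omega(b)e^{-\eta b}$ is nonincreasing, integration by parts shows that, whenever $b(v)\le b_1$,
$$\int_{v_0}^v\omega\,\ell\,da\ge\tfrac18\,\omega\{b(v)\}\,\theta(v)^2-2\omega_0V_0. \tag{14}$$

**Step 3: Later times.** On $\{b\ge b_1,\ r>r_0\}$, the variables $a$, $b$ and $\log v$ lie in a fixed compact interval. Hence $z$ and $b'$ are bounded above and away from zero. Also $|1-y|\le C|\theta|$ and $\mathcal D\ge c(z-1)^2$. Writing $\dot\theta=d\theta/db=1-1/z$, we obtain from (8)
$$\ell\,da\ge(c_2\dot\theta^2-C_2\theta^2)\,db,\qquad (\theta+\log z)^2\le C(\theta^2+\dot\theta^2).$$

For large $K$, (12) gives $(\log\omega)'\le-K_1$ on this range, with $K_1=cK$. Therefore
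$$\frac{d}{db}(\omega\theta^2)\le-\frac{K_1}2\omega\theta^2+\frac2{K_1}\omega\dot\theta^2 .$$
Let $\theta_1$ be the value of $\theta$ at $b_1$. Integrating from $b_1$ to the end of the subject's interval,
$$\int\omega\theta^2\,db\le\frac2{K_1}\omega(b_1)\theta_1^2+\frac4{K_1^2}\int\omega\dot\theta^2\,db .$$
For large $K$, it follows that
$$(C_2+1)\int\omega\theta^2\,db\le\tfrac18\omega(b_1)\theta_1^2+\tfrac12c_2\int\omega\dot\theta^2\,db .$$
The first term on the right is supplied by (14). Thus
$$\mathcal A\ge c\int_{b\ge b_1}\omega\,(\theta+\log z)^2\,db-2\omega_0R(v_0)V_0, \tag{15}$$
where the integral is restricted to the subject's interval. If that interval ends before $b_1$, then (15) follows directly from (14).

**Step 4: The initial term.** Let $G=\log(1/\epsilon)$ be large, and suppose that $r(v_0)>r_0$. We claim that
$$E\{R(v_0)V_0\}\le CG^3\|\delta\|^2. \tag{16}$$

By (10), $(\log|\log H|)'\to0$. Consequently $\rho\le G$ and $\gamma'\le G$ within any fixed distance of $b(v_0)$.

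Put $Q=\log\{H(a)/H(b)\}$, evaluated at $v_0$. Then $|\theta|\le|Q|/k_0$ and $|1-y|\le G|\theta|\max(1,y)$. If $a>b$, then $y=e^Q\rho(a)/\rho(b)\le Ce^Q$, by (10). So (13) gives
$$V_0\le C\min(1,GQ^2)(1+e^Q). \tag{17}$$
Moreover,
$$E\{R(v_0)e^Q\}=\frac{E[R(v_0)\Lambda\{s(v_0)\}]}{\Lambda_\beta(v_0)}\le\frac{EN(v_0)}{\Lambda_\beta(v_0)}\le1 .$$
Hence $E\{R(v_0)V_0\}\le C$. This proves (16) unless $G\|\delta\|$ is below a small constant, which we now assume.

Let $\nu$ be the probability measure on $(0,e^Bv_0)$ with density proportional to $t^{k_0-1}$. Put $\bar\xi=\int|\delta^\top X(t)|\,\nu(dt)\le2B$. Since $\psi_\beta^{-1}(v)\le e^Bv$ and $k_0\le1$,
$$|s(v)-v|\le Cv^{1-k_0}v_0^{k_0}\bar\xi\qquad(v\le v_0).$$

In case (a), $\rho$ is bounded near $-\infty$, and $\Lambda(v)\le(v/v_0)^{k_0}\Lambda(v_0)$. Therefore
$$|\Lambda(s)-\Lambda(v)|\le C\Lambda(v)|s-v|/v\le C\Lambda(v_0)\bar\xi .$$
In case (b), $k_0=1$ and $\Lambda$ is convex near zero. Therefore
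$$|\Lambda(s)-\Lambda(v)|\le\Lambda(v_0+Cv_0\bar\xi)-\Lambda(v_0).$$
Take $\Theta=C\bar\xi$ in case (a) and $\Theta=CG\bar\xi$ in case (b). In both cases,
$$\sup_{v\le v_0}|\Lambda\{s(v)\}-\Lambda(v)|\le\Lambda(v_0)(e^\Theta-1),\qquad \Big|\log\frac{\Lambda\{s(v_0)\}}{\Lambda(v_0)}\Big|\le\Theta .$$
By Jensen's inequality and (A2), for small $G\|\delta\|$,
$$E(e^\Theta-1)\le CG\|\delta\|,\qquad E(\Theta^2e^\Theta)\le CG^2\|\delta\|^2 .$$

Let $F(v)=E\int_0^vR(\mu-\lambda)$. This is the expectation of $\Lambda\{s(\cdot)\}-\Lambda(\cdot)$ at $v\wedge\psi_\beta(Y)$, so $|F|\le CG\|\delta\|\Lambda(v_0)$ on $[0,v_0]$. Since $1/r$ is nondecreasing,
$$|\Lambda_\beta(v_0)-\Lambda(v_0)|=\Big|\int_0^{v_0}\frac{dF}r\Big|\le\frac2{r_0}\sup_{[0,v_0]}|F|\le CG\|\delta\|\Lambda(v_0).$$
Thus $|Q|\le\Theta+CG\|\delta\|$, and (17) gives (16).

**Step 5: Conclusion.** We have $\omega_0\le CG^{-5}$, while $\omega\ge ce^{-K/r_0}$ on the range of Step 3. By (6),
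$$E\{R(\theta+\log z)^2\}\ge E\{R(\xi-\delta^\top\bar x_\beta)^2\}.$$
By (11), the range $b<b_1$ lies within $v\le e^{b_1+D}$. By (A2), it contributes at most $L^2e^{2B+b_1+D}\|\delta\|^2\le\kappa\|\delta\|^2/2$ to $\delta^\top\Sigma(\beta)\delta$. Taking expectations in (15), mixing over $x$ and $\varrho$, and using (A3), we get
$$-\delta^\top u(\beta)\ge(ce^{-K/r_0}-CG^{-2})\|\delta\|^2 .$$
For large $C_0$, this is the first inequality.

For the second, (10) gives $h+|h'|\le CH^{1/2}\le Ce^{k_0a/2}$ on a fixed left half-line. Also $\mu=h(a)e^{-\xi}/s$. With $\bar\mu(v)=Cv^{k_0/2-1}$, it follows that on $(0,\bar v]$,
$$\mu\le\bar\mu,\qquad |\mu-\lambda(v)|\le\bar\mu\,\{|\xi|+|\log(s/v)|\}.$$
Returning to the time scale $t$ and using (A2), we find for every vector $x$ that
$$E\log^2(s/v)\le C\|\delta\|^2,\qquad \int_0^{\bar v}\bar\mu\,E(x^\top X)^2\,dv\le C\|x\|^2. \tag{18}$$
Finally, $w\le1/\epsilon$ and $E\{R(\mu-\lambda_\beta)^2\}\le E[R\{\mu-\lambda(v)\}^2]$. The Cauchy–Schwarz inequality now gives $|x^\top u(\beta)|\le C\epsilon^{-1}\|x\|\|\delta\|$.

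*Part 2:* We first bound the sampling error at a fixed $\beta$. Write $\|\cdot\|_2$ for the root mean square. Let $U_n^*$ be (3) with the integral restricted to $(0,\bar v]$. Then
$$\Pr(U_n\ne U_n^*)\le\Pr\{\hat r(\bar v)>r_0\}\le C/n .$$

The process $\hat w$ is predictable in the joint time-changed filtration. Put $\sigma^2(v)=E\|X(v)\|^2$. By (18), the martingale part of $U_n^*$ has mean square at most
$$\epsilon^{-2}n^{-1}\int_0^{\bar v}\bar\mu\sigma^2\le C\epsilon^{-2}p/n .$$

Let $A_0=E(RX)$ and $A_1=E(RX\mu)$, with sample means $\hat A_0$ and $\hat A_1$. Let $\hat m\le\bar\mu$ be the risk-set average of the $\mu_i$. The compensator of $U_n^*$, minus $u$, is the integral of
$$\hat w\{(\hat A_1-A_1)-\hat m(\hat A_0-A_0)-(\hat m-\lambda_\beta)A_0\}+(\hat w-w)(A_1-\lambda_\beta A_0). \tag{19}$$
Here $\hat w\le\hat r/\epsilon$. The centred average $\hat r(\hat m-\lambda_\beta)=n^{-1}\sum_iR_i(\mu_i-\lambda_\beta)$ has root mean square at most $\bar\mu n^{-1/2}$.

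On $\{\hat r(v)>r_0\}$,
$$\hat\Lambda_\beta(v)-\Lambda_\beta(v)=\int_0^v\frac{I(\hat r>r_0)}{n\hat r}\sum_i\{dM_i+R_i(\mu_i-\lambda_\beta)\,dx\}.$$
The right side has root mean square at most $Cn^{-1/2}$. Since $\varphi_\epsilon$ has Lipschitz constant at most $CK\epsilon^{-2}$, we get $\|\hat w-w\|_2\le CK\epsilon^{-2}n^{-1/2}$. So (19) has root mean square at most $CK\epsilon^{-2}n^{-1/2}\bar\mu\sigma$. Integrating and using (18),
$$\|U_n^*-u\|_2\le CK\epsilon^{-2}(p/n)^{1/2}. \tag{20}$$

We turn to the iteration. By (A3), $\kappa\|\delta\|^2\le4B^2\bar v$ throughout $\mathcal B$. By Part 1, for small $\epsilon$,
$$\|\delta+\epsilon^3u(\beta)\|^2\le(1-2\epsilon^3/G+C\epsilon^4)\|\delta\|^2\le(1-2\epsilon^4)^2\|\delta\|^2 .$$
Projection cannot increase the distance to $\beta^o$, and batch $j$ is independent of $\beta_{j-1}$. Apply (20) conditionally, use $K\epsilon\le1$, and use the bound on $\|\delta\|$ when $U_n\ne U_n^*$. For $e_j=\|\beta_j-\beta^o\|_2$, this gives
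$$e_j\le(1-2\epsilon^4)e_{j-1}+C(p/n_j)^{1/2}.$$
Hence $x_j=(1+\epsilon^4)^{j/2}e_j$ satisfies $x_j\le(1-\epsilon^4)x_{j-1}+Cp^{1/2}$, and so $x_j\le C\epsilon^{-4}p^{1/2}$. At the last batch, $(1+\epsilon^4)^j\ge c\epsilon^4n$. The risk bound follows.

*Part 3:* Take $\lambda\equiv1$, no censoring, and $\mathcal B=[-p^{-1/2},p^{-1/2}]^p$. Let the covariate be constant in time. It equals $p^{1/2}$ times the $j$th basis vector with probability $1/(2p)$ for each $j$, and is zero otherwise. The assumptions hold with absolute constants.

The model is now parametric, with information $n/2$ for each coordinate. Apply the van Trees inequality (Gill and Levit, 1995) with independent squared-cosine priors, each having information $\pi^2p$. The Bayes risk is at least $p/(n/2+\pi^2p)\ge p/(11n)$. ∎

### A continuity lemma

**Lemma 1.** *Fix a law satisfying (1), with $X$ bounded.*

1. *If $\beta_n\to\beta$, then $\Sigma(\beta_n)\to\Sigma(\beta)$, and $\zeta_{\beta_n}\to\zeta_\beta$ locally in $\Pr\times dt$-measure on $\{t<Y\}$.*
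2. *Condition (I) implies (A3) for all small $r_0$.*

*Proof.* Suppose that $f_n\to f$ locally in measure, and that the time changes $\phi_n\to\phi$ converge locally uniformly and are uniformly bi-Lipschitz. Then $f_n\circ\phi_n\to f\circ\phi$ locally in measure. To see this, approximate $f$ by a continuous function, using Lusin's theorem.

Apply this to the inverse clocks. By bounded convergence, $r_{\beta_n}$ converges locally in measure, and so do the risk-set moments on $\{r_\beta>0\}$. This gives continuity of $\Sigma$. A second application, to the clocks themselves, gives the assertion about $\zeta$.

For Part 2, consider the compact set of pairs $(\beta,x)$ with $\beta\in\mathcal B$, $\|x\|=1$, and $\beta-\beta^o$ a nonnegative multiple of $x$. The continuous function $x^\top\Sigma(\beta)x$ increases as $r_0\downarrow0$. By (I) and its consequence noted after (9), it is eventually positive at each point. Compactness gives a uniform positive lower bound. ∎

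### Proof of Theorem 3

By Theorem 2, $\|\hat\beta-\beta^o\|\le n^{-1/2}\log^7n$ with probability tending to one. Condition on the first subsample, and treat $\beta=\hat\beta$ as a deterministic sequence obeying this bound.

Since $\gamma''$ is bounded, $h$, $1/h$ and $|g|$ are at most $n^{o(1)}$ within a fixed distance of $\log W_n$. So is $\int_{W_n}\lambda$. Also $|g|\le\log n$ there for large $n$. Taylor expansion of the log intensity gives, uniformly on this range,
$$\mu=\lambda(v)\{1-\delta^\top Z_\beta+O(n^{-1+o(1)})\}. \tag{21}$$

**The estimate of $g$.** If $\hat D(a)$ is replaced by $H(a)-H(a-\tau)$, the formula for $\hat g$ gives $g(a)+O(\tau)$.

Suppose that $e^a\in W_n$ and $r(e^a)\ge n^{-1/16}$. Outside an event of exponentially small probability, $\hat r(e^a)\ge r(e^a)/2$. Then each of $\hat D(a)$ and $\hat D(a-\tau)$ differs from its target by two terms. One is a martingale term with variance at most $n^{-15/16+o(1)}$. The other is a drift of at most $n^{-1/2+o(1)}$, by (21).

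The targets are at least $\tau n^{-o(1)}$. By Chebyshev's inequality, the relative errors exceed $\tau^2$ with probability at most $n^{-3/16+o(1)}$. So $E(\hat g-g)^2\le n^{-3/16+o(1)}$ at such points. Where $r<n^{-1/16}$, we use the truncation of $\hat g$. Together these give
$$\int_{W_n}r\,\lambda\,(\hat g-g)^2(\log v)\,dv=O_p(n^{-1/16+o(1)}). \tag{22}$$
Now condition on the second subsample as well.

**The compensator of $\hat S$.** Since $\sum_iR_i(\hat Z_i-\bar Z)=0$, (21) shows that the compensator equals
$$-\Big\{\frac1{n'}\sum_i\int_{W_n}R_i(\hat Z_i-\bar Z)Z_{i,\beta}^\top\,\lambda\,dv\Big\}\delta+O(n^{-1+o(1)}).$$
By (22), replacing $Z_{i,\beta}$ by $\hat Z_i$ changes the matrix by $O_p(n^{-1/32+o(1)})$. The resulting matrix differs from $\hat{\mathcal I}$ by $O_p(n^{-1/2+o(1)})$, by (21) and the martingale isometry. So the compensator is $-\hat{\mathcal I}\delta+o_p(n^{-1/2})$.

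**The martingale part of $\hat S$.** We make three replacements in the integrand. Each has vanishing mean square with respect to $n'^{-1}\sum_idN_i$.

1. Replace $\hat g$ by $g$, using (22).
2. Replace the risk-set average by its population value. Conditioning on the risk set shows that the expected squared difference, multiplied by $\hat r$, is at most $n^{-1+o(1)}$.
3. The integrand is now $I(\psi_\beta\in W_n)\zeta_\beta$, which depends on one subject only. On the original time scale, replace it by $\zeta_{\beta^o}$. This is justified by Lemma 1 and dominated convergence, since $\|\zeta_\beta\|\le C\{1+|g(\log\psi_{\beta^o})|\}$.

By the isometry, the martingale part is $n'^{-1}\sum_i\int\zeta_{i,\beta^o}\,dM_i+o_p(n^{-1/2})$. The same replacements show that $\hat{\mathcal I}\to\mathcal I$ in probability. Substitute into $\tilde\beta-\beta^o=\delta+\hat{\mathcal I}^{-1}\hat S$, and use $n'/n\to1$ and the central limit theorem. ∎

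### Proof of Theorem 4

We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Write such a formula with AND and NOT gates, and code truth values as $\pm1$.

- A NOT gate becomes the equation $z_i+z_j=0$.
- An AND gate with output $z_k$ becomes $z_i+z_j-2z_k-z_l=1$, where $z_l$ is a new variable. The inputs determine both $z_k$ and $z_l$.
- The final output is set equal to 1.

We obtain at most $p$ equations $c_m^\top z=d_m$ in $p$ variables, with exactly one solution $z\in\{-1,1\}^p$. Here $d_m\in\{0,1\}$, $\|c_m\|_1\le5$ and $\|c_m\|^2\le7$.

Put $\beta^o=p^{-1/2}z$ and $\mathcal B=[-p^{-1/2},p^{-1/2}]^p$. Use the following covariate paths, all zero after time 2, where $\mathbf e_j$ is the $j$th basis vector.

| Probability | $X$ on $(0,1]$ | $X$ on $(1,2]$ | $\psi_{\beta^o}(2)$ |
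|---|---|---|---|
| $1/(2p)$ for each $j$ | $p^{1/2}\mathbf e_j$ | $-p^{1/2}\mathbf e_j$ | $2\cosh1$ |
| $1/(4p^2)$ for each $m$ | $p^{1/2}c_m$ | $0$ | $e^{d_m}+1$ |
| the remainder, at least $1/4$ | $0$ | $0$ | $2$ |

The last column lies in $[2,4]$ and can be computed without knowing $z$.

*Part 1:* Let $T=7-\psi_{\beta^o}(2)+\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Then $\psi_{\beta^o}(T)=5+\mathcal E$, so (1) holds. We may take $B=5$ and $L^2=9/4$. For $v\le e^{-5}$, all subjects are at risk and in their first time interval, and $\operatorname{var}(\delta^\top X)\ge\|\delta\|^2/8$. This gives (A3) with $r_0=1/2$.

*Part 2:* Given the path, let $T$ be exponential with $q$th quantile $7-\psi_{\beta^o}(2)\in[3,5]$. Then (2) holds with $c=5$, and the zero path identifies $c$.

In both settings, the law of the data determines the last column of the table. The first row forces $p^{1/2}\beta_j=\pm1$, and the second row imposes the linear equations. Hence $\beta^o$ is identified. A polynomial sample reveals every $c_m$ and $d_m$ with high probability, after which exhaustive search finds $z$.

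The data can be simulated from the formula alone, to any polynomial number of bits, in polynomial time. If $\|\hat\beta-\beta^o\|<p^{-1/2}$, the signs of $\hat\beta$ give $z$. A polynomial-time estimator with this accuracy would therefore imply $\mathrm{NP}=\mathrm{RP}$. ∎
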